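# Thompson Sampling Is Near-Minimax Optimal for Neural and Matérn Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling when the reward function lies in the reproducing kernel Hilbert space of a ReLU neural tangent kernel or a Matérn kernel. Known frequentist guarantees inflate the posterior standard deviation by the square root of the effective dimension $\widetilde d$. They give regret $\widetilde O(\widetilde d\sqrt T)$, which is not sublinear for ReLU networks on the sphere. We prove that a polylogarithmic inflation suffices and gives regret $\widetilde O(\sqrt{\widetilde dT})$. For smoothness $\nu\le2$ in dimension $d$, this is the minimax rate $\widetilde O(T^{(\nu+d)/(2\nu+d)})$. It holds for every reward function of bounded norm on the sphere, and for every such function with an interior maximizer on a Euclidean domain. For $\nu>2$, the regret is $\widetilde O(\sqrt T)$ when the maximizer is unique, interior and nondegenerate. The main tool is a self-normalized inequality in which the estimation error near a point is governed by the information gathered near that point.

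## 1 Introduction

Neural bandit algorithms fit a network to the observed rewards and measure uncertainty through its neural tangent kernel (NTK). Bae and Lee (2026) developed this approach for binary rewards. They proved a dimension-free Bernstein inequality and used it to reduce the dependence of the regret on the inverse variance $\kappa$. Their leading terms, like those of earlier neural bandit analyses, are proportional to $\widetilde d\sqrt T$.

For a ReLU network with inputs on the sphere $\mathbb S^d$, the effective dimension can be of order $T^{d/(d+1)}$. A bound of order $\widetilde d\sqrt T$ then says nothing. Elimination algorithms achieve $\sqrt{\widetilde dT}$ by separating the data used for estimation from the data used for decisions (Valko et al., 2013; Kassraie and Krause, 2022). Thompson sampling (TS) makes no such separation, and it is widely used. Its variants had the highest click-through rates in the logged-data experiments of Bae and Lee.

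Vakili, Scarlett and Javidi (2021) asked whether the extra factor $\sqrt{\widetilde d}$ is a defect of the standard algorithms, including Gaussian process TS, or of their analysis. The factor enters through confidence intervals that must hold under every adaptive design, and such intervals cannot be tightened in general (Lattimore, 2023). We show that, for the kernels above, TS does not need them.

**Table 1.** Frequentist guarantees for TS, up to logarithms and norm parameters. Each paper's effective dimension is written $\widetilde d$, and the last column substitutes $\widetilde d=T^{d/(d+1)}$. The two earlier neural results allow arbitrary contexts; ours is for a fixed arm set.

| Algorithm | Inflation | Regret | ReLU NTK on $\mathbb S^d$ |
|---|---|---|---|
| GP-TS (Chowdhury and Gopalan, 2017) | $\sqrt{\widetilde d}$ | $\widetilde d\sqrt T$ | not sublinear |
| NeuralTS (Zhang et al., 2021) | $\sqrt{\widetilde d}$ | $\widetilde d\sqrt T$ | not sublinear |
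| NeuralLog-TS-1 (Bae and Lee, 2026) | $\sqrt{\kappa\widetilde d}$ | $\widetilde d\sqrt{\kappa T}$ | not sublinear |
| **Algorithm 1** | $1$ | $\sqrt{\widetilde dT}$ | $T^{(2d+1)/(2d+2)}$ (minimax) |

Our contributions are as follows.

- We prove a localized self-normalized inequality (Theorem 3.2). Once the posterior variance is small around a point, the estimation error there depends mainly on the information gathered nearby. Information gathered far away is discounted polynomially in the distance.
- We show that TS with polylogarithmic inflation is minimax optimal up to logarithms for $\nu\le2$ and interior maximizers (Theorem 4.1). This answers the TS question of Vakili et al. in that range. For $\nu>2$ and a unique nondegenerate maximizer, the regret is $\widetilde O(\sqrt T)$.
- We deduce the same guarantee for infinitely wide ReLU networks of any depth, including under logistic rewards (Corollary 4.2). The algorithm also adapts to small near-optimal sets (Corollary 4.3).

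## 2 Preliminaries

**Kernel bandits.** Let $M$ be $\mathbb R^d$ or $\mathbb S^d$, let $\mathcal D\subseteq M$ be compact, and let $\mathcal X\subseteq\mathcal D$ be a set of $K$ arms. In round $t\le T$ the agent plays $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$. Conditionally on everything up to and including the choice of $x_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. Let $x^*$ maximize $f$ over $\mathcal D$, and put
$$f^*=f(x^*),\qquad \Delta(x)=f^*-f(x),\qquad \mathrm{Regret}(T)=\sum_{t\le T}\Delta(x_t).$$
We write $|x|=\mathrm{dist}(x,x^*)$ and $B_r=\{x:|x|\le r\}$.

**Assumption 2.1.** Let $\nu>0$ and $s=\nu+d/2$. The kernel $k$ satisfies $k(x,x)=1$ and one of the following.

- $M=\mathbb R^d$ and $k$ is a Matérn kernel of smoothness $\nu$.
- $M=\mathbb S^d$, $k$ is positive semidefinite, and its integral operator is an injective elliptic classical pseudodifferential operator of order $-2s$.

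In both cases the reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(M)$, with an equivalent norm. Its inner product is $\langle u,w\rangle=\int(\Lambda u)w$, where $\Lambda$ is a pseudodifferential operator of order $2s$. On $\mathbb R^d$, $\Lambda$ is the Fourier multiplier by the reciprocal of the spectral density. On the sphere it is the inverse of the integral operator (Lemma E.3).

**Assumption 2.2.** We have $\|f\|\le S$ for some $S\ge1$, and $B_R\subseteq\mathcal D$ for some $R\in(0,1]$. Every point of $\mathcal D$ is within distance $T^{-2-1/\nu}$ of an arm.

The condition on $B_R$ is automatic when $\mathcal D=\mathbb S^d$. The last condition is a discretization of the kind used by Chowdhury and Gopalan (2017). It can be met with $K$ polynomial in $T$.

**Neural bandits.** We use the depth-$L$ ReLU NTK considered by Bae and Lee, with $L\ge2$. The network input is $(x,1)/\sqrt2$ for $x\in\mathbb S^d$, so the last coordinate acts as a bias. Define
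$$\cos\theta_1=H_1=\frac{1+x^\top x'}2,\qquad \cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},$$
$$H_{l+1}=H_l\,(1-\theta_l/\pi)+\cos\theta_{l+1}.$$
The normalized NTK is $k(x,x')=(H_L+\cos\theta_L)/(L+1)$.

**Lemma 2.3.** This kernel satisfies Assumption 2.1 with $\nu=1/2$.

The proof is in Appendix D.

**Notation.** Let $\phi_x=k(x,\cdot)$ and $V_t=I+\sum_{i\le t}\phi_{x_i}\otimes\phi_{x_i}$. The associated inner product is
$$\langle u,w\rangle_t=\langle u,w\rangle+\sum_{i\le t}u(x_i)w(x_i).$$
The posterior mean and covariance are $\hat f_t=V_t^{-1}\sum_{i\le t}y_i\phi_{x_i}$ and $k_t(x,x')=\langle\phi_x,V_t^{-1}\phi_{x'}\rangle$. The standard deviation
$$\sigma_t(x)=k_t(x,x)^{1/2}=\sup\{|u(x)|:\|u\|_t\le1\}$$
is nonincreasing in $t$ and lies in $[(1+t)^{-1/2},1]$. Put $e_t=\hat f_t-f$ and $\bar\sigma_t=\sigma_{t-1}(x_t)$. Our effective dimension involves only the arms that were played:
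$$\widetilde d=\log\det\big(I+[k(x_i,x_j)]_{i,j\le T}\big),\qquad \widetilde d\le\sum_{t\le T}\bar\sigma_t^2\le2\widetilde d.$$

For $\delta\in(0,1)$, let
$$\ell=\log(eKT/\delta),\qquad \alpha=\frac d{2s}<1,\qquad \varepsilon=(c_0/\ell)^{2s},$$
where $c_0\le1$ is a sufficiently small constant. Constants $c,C$, with or without subscripts, depend only on $k$, $\mathcal D$ and $R$ unless stated otherwise. The notation $\widetilde O$ hides powers of $\ell$ and the dependence on $S$.

## 3 A Localized Self-Normalized Tail Inequality

This section holds for any adaptive choice of arms.

**Definition 3.1.** A time $\tau$ is *$\rho$-screened* if
$$\sigma_\tau(x)\le\varepsilon\max(|x|,\rho)^\nu\quad\text{for all }x\in B_R.$$
For $j\ge0$, let $r_j=2^{j+1}\rho$. Put $D_j=B_{2r_j}$ if $8r_j\le R$, and $D_j=M$ otherwise. The *local information* is
$$\Gamma_j(t)=\sum_{i\le t:\ x_i\in D_j}\bar\sigma_i^2 .$$

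Every time after a $\rho$-screened time is also $\rho$-screened.

**Theorem 3.2.** Fix $\rho\ge T^{-1/\nu}$. With probability at least $1-\delta/(8T)$, the following holds for all $\tau\le t\le T$ and all $G$. If $\tau$ is $\rho$-screened and $1+\Gamma_j(t)\le G2^{dj}$ for every $j\ge0$, then
$$|e_t(x)|\le C\big(\sqrt{\ell G}+\ell S\big)\,\sigma_t(x)\qquad\text{for }|x|\le2\rho, \tag{1}$$
$$\sum_{\tau<i\le t:\ x_i\in D_j}e_{i-1}(x_i)^2\le C\big(\ell G+\ell^2S^2\big)2^{dj}\qquad\text{for }j\ge0. \tag{2}$$

The proof is in Appendix C. The inequalities of Abbasi-Yadkori et al. (2011) and Bae and Lee (2026) give confidence widths of order $\sqrt{\widetilde d}$. In (1), $G$ replaces $\widetilde d$. Along the trajectory of TS, $G$ will be polylogarithmic even when $\widetilde d$ is polynomial in $T$.

It matters that (2) is linear in $G$. Squaring a pointwise bound and summing would give $G^2$, and the argument of Section 5 would then require $\alpha<1/2$. That condition excludes the NTK in every dimension.

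The analytic input is that multiplication by a smooth cutoff is almost self-adjoint at a screened time. Use normal coordinates centered at $x^*$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and is supported in the open ball of radius $2$. Put $\chi_j=\chi(\cdot/r_j)$ if $8r_j\le R$, and $\chi_j\equiv1$ otherwise. Then $\chi_j$ vanishes off $D_j$, and $\chi_{j+1}=1$ on $D_j$. Define
$$\mathcal C_j(u,\psi)=\langle\chi_ju,\psi\rangle-\langle u,\chi_j\psi\rangle=\langle\chi_ju,\psi\rangle_t-\langle u,\chi_j\psi\rangle_t .$$
The two expressions agree because the data terms cancel.

**Lemma 3.3.** If $t$ is $\rho$-screened, then for all $u,\psi\in\mathcal H$ and $j\ge0$,
$$\|\chi_ju\|_t\le C\|u\|_t,\qquad |\mathcal C_j(u,\psi)|\le\frac{Cc_0}{\ell}\,\|\psi\|_t\sum_{l\ge j}2^{-(\nu+d)(l-j)}\|\chi_lu\|_t .$$
Here $C$ does not depend on $c_0$.

The proof is in Appendix B.

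## 4 Thompson Sampling with Polylogarithmic Inflation

> **Algorithm 1.** Input: kernel $k$, inflation $b$. For $t=1,\dots,T$:
> 1. Draw a centered Gaussian vector $(W_t(x))_{x\in\mathcal X}$ with covariance $k_{t-1}$.
> 2. Play an arm $x_t$ that maximizes $\widetilde f_t=\hat f_{t-1}+bW_t$.
> 3. Observe $y_t$ and update $\hat f_t$ and $k_t$.

This is GP-TS with a different value of $b$. It is exact posterior sampling for the prior $\mathrm{GP}(0,b^2k)$ and noise variance $b^2$. Our results also hold if the coordinates $W_t(x)\sim N(0,\sigma_{t-1}^2(x))$ are drawn independently, as in NeuralTS.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold, together with one of the following:

- (i) $\nu\le2$;
- (ii) $\nu>2$ and $\Delta(x)\ge c_f|x|^2$ on $\mathcal D$ for some $c_f>0$. In this case constants may also depend on $S/c_f$.

Let $q=s(4s+5)/(2\nu)$. There is a constant $C_0$ such that, for any $b\ge C_0S\ell^q$, with probability at least $1-\delta$,
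$$\sum_{t\le T}\Delta(x_t)^2\le Cb^2\big(\ell\widetilde d+\ell^{2q}\big),\qquad \mathrm{Regret}(T)\le Cb\sqrt{T\big(\ell\widetilde d+\ell^{2q}\big)}.$$
Moreover, $\widetilde d\le C\ell\,T^{d/(2\nu+d)}$. In case (ii), on the same event, $\widetilde d\le C\ell^{2q}b^{d/(\nu-2)}$. For polylogarithmic $b$, the regret is therefore
$$\widetilde O\big(T^{\frac{\nu+d}{2\nu+d}}\big)\ \text{ in case (i)},\qquad \widetilde O(\sqrt T)\ \text{ in case (ii)}.$$

**Corollary 4.2.** For the NTK on $\mathcal D=\mathbb S^d$, with arms as in Assumption 2.2, Algorithm 1 with $b=C_0S\ell^q$ has regret $\widetilde O(T^{(2d+1)/(2d+2)})$ for every $f$ with $\|f\|\le S$.

The same holds when the rewards are Bernoulli with mean $\mu(h(x))$, where $\mu$ is the sigmoid and $\|h\|\le S_0$. In that case one subtracts $1/2$ from each reward and takes $S=C(1+S_0)^{s+2}$. The bound does not involve $\kappa$.

**Corollary 4.3.** In case (i) with polylogarithmic $b$, suppose that for some $\zeta\ge0$ and all $u\in(0,1]$, the set $\{x\in\mathcal D:\Delta(x)\le u\}$ is covered by $O(u^{-\zeta})$ balls of radius $u^{1/\nu}$. Then the regret is $\widetilde O(T^{(\zeta+1)/(\zeta+2)})$.

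**Remark 4.4.** The rate in case (i) cannot be improved. On $[0,1]^d$, Scarlett et al. (2017) prove an $\Omega(T^{(\nu+d)/(2\nu+d)})$ lower bound under Gaussian noise. Their instances are translates of one bump, and confining the centers to the middle of the cube changes only the constant. On the sphere, Ma and Scarlett (2026) give $\Omega(\sqrt{T\gamma_T/\log T})$, where $\gamma_T\ge\widetilde d/2$ is the maximum information gain.

**Remark 4.5.** The choice $b=\ell^{q+1}$ satisfies the hypothesis for all large $T$. It requires no knowledge of $S$, $R$, $c_f$ or $\zeta$.

## 5 Regret Analyses

We divide time into epochs in which a shrinking ball around $x^*$ is screened. An arm in that ball keeps the sampled maximum above $f^*$, which limits the number of plays near $x^*$. This bounds the local information, and Theorem 3.2 then shows that the estimate near $x^*$ remains accurate.

We assume that $T$ exceeds a large constant. Otherwise Theorem 4.1 follows from $\Delta\le2S$.

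### 5.1 Epochs

In case (i), put $\rho_*=0$. In case (ii), Lemma B.1 gives $\Delta(x)\le C_1S|x|^2$ on $B_R$, and we define $\rho_*>0$ by $2C_1S\rho_*^2=b\varepsilon\rho_*^\nu$. For $m\ge0$, let
$$v_m=2^{-m},\qquad \rho_m=\max\{(v_m/\varepsilon)^{1/\nu},\rho_*\}.$$
Let $\tau_m$ be the first $\rho_m$-screened time $t$ with $\sigma_t(x^*)\le v_m$, or $\infty$ if there is none. Then $0=\tau_0\le\tau_1\le\cdots$. *Epoch $m$* consists of the rounds $\tau_m<t\le\tau_{m+1}$.

If $\tau_m\le T$, then $v_m\ge(1+T)^{-1/2}$. So only $O(\log T)$ values of $m$ matter, and each has $\rho_m\ge T^{-1/\nu}$.

**Lemma 5.1.** Let round $t$ belong to epoch $m$, and write $v=v_m$ and $\rho=\rho_m$.

- (a) There is an arm $z_t$, determined by the first $t-1$ rounds, such that $|z_t|\le2\rho$, $\ v/4\le\sigma_{t-1}(z_t)\le2v$ and $\Delta(z_t)\le bv$.
- (b) The weight $w_t:=v+\Delta(x_t)/b$ satisfies $w_t\ge c\,\varepsilon\min(|x_t|,\rho)^\nu$.

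*Proof.* (a) We first find $z\in B_R$ with $|z|\le\rho$, $\ v/2<\sigma_{t-1}(z)\le v$ and $\Delta(z)\le bv/2$. If $\sigma_{t-1}(x^*)>v/2$, take $z=x^*$.

Otherwise $t-1$ is not $\rho_{m+1}$-screened, so some $z\in B_R$ satisfies
$$\varepsilon\max(|z|,\rho_{m+1})^\nu<\sigma_{t-1}(z)\le\varepsilon\max(|z|,\rho)^\nu .$$
This forces $|z|<\rho$ and $\rho>\rho_{m+1}\ge\rho_*$. Hence $\varepsilon\rho^\nu=v$ and $v/2<\sigma_{t-1}(z)\le v$.

In case (i), Lemma B.1 and $v\ge(1+T)^{-1/2}$ give $\Delta(z)\le CS\sqrt\ell\,v/\varepsilon$. This is at most $bv/2$ because $q>2s+1/2$. In case (ii), $\rho>\rho_*$ gives $\Delta(z)\le C_1S\rho^2\le b\varepsilon\rho^\nu/2=bv/2$.

An arm within distance $T^{-2-1/\nu}\le\rho$ of $z$ has feature vector within $C/T$ of $\phi_z$, by Lemma B.1. Moving to it changes $\sigma_{t-1}$ by at most $C/T$ and $f$ by at most $CS/T$. So it has the three required properties. Let $z_t$ be the first arm, in a fixed order, that has them.

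(b) If $\varepsilon\rho^\nu=v$, the claim is immediate. Otherwise we are in case (ii) with $\rho=\rho_*$, and
$$\Delta(x_t)\ge c_f\rho_*^{2-\nu}\min(|x_t|,\rho_*)^\nu=\frac{c_f}{2C_1S}\,b\varepsilon\min(|x_t|,\rho)^\nu.\qquad\square$$

### 5.2 Rounds with a low sampled maximum

Call round $t$ of epoch $m$ *safe* if $|e_{t-1}(z_t)|\le bv_m$. Call it *high* if $\widetilde f_t(x_t)>f^*+bv_m$, and *low* otherwise. Write $D_j^m$ for the set $D_j$ built from $\rho_m$, and $P_t$ for probability conditional on the first $t-1$ rounds.

**Lemma 5.2.** There is an absolute constant $p_0>0$ such that every safe round $t$ of epoch $m$ satisfies
$$P_t(\text{high and }x_t\in D_0^m)\ge p_0\,P_t(\text{low})-1/T .$$

*Proof.* Write $v=v_m$, $z=z_t$ and $O=\mathcal X\setminus D_0^m$. Decompose $W_t(z)=W'+W''$, where $W'=\sum_{x\in O}a_xW_t(x)$ is the conditional mean given $W_t|_O$. Then $W''$ is independent of $W_t|_O$. We first show that $W'$ has standard deviation at most $v/(8\ell)$.

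Under independent sampling, $W'=0$. Under joint sampling, put $u=\sum_{x\in O}a_xV_{t-1}^{-1}\phi_x$, so that
$$\|u\|_{t-1}^2=\mathrm{Var}(W')=\mathrm{Cov}(W',W_t(z))=u(z).$$
Since $\chi_0$ vanishes on $O$, we have $\langle u,\chi_0^2u\rangle_{t-1}=0$. Thus $\|\chi_0u\|_{t-1}^2=\mathcal C_0(u,\chi_0u)$, and the two parts of Lemma 3.3 give $\|\chi_0u\|_{t-1}\le(Cc_0/\ell)\|u\|_{t-1}$. As $\chi_0(z)=1$,
$$\|u\|_{t-1}^2=(\chi_0u)(z)\le2v\,(Cc_0/\ell)\|u\|_{t-1}.$$
This proves the claim for small $c_0$.

It follows that $P_t(W'<-v)\le1/T$ and $\mathrm{Var}(W'')\ge v^2/25$. The latter gives $P_t(W''>4v)\ge p_0$.

The event $F=\{\max_O\widetilde f_t\le f^*+bv\}$ contains the event that the round is low, and it is independent of $W''$. On $F\cap\{W''>4v\}\cap\{W'\ge-v\}$,
$$\widetilde f_t(z)=f^*-\Delta(z)+e_{t-1}(z)+bW_t(z)>f^*+bv .$$
On this event the round is high and $x_t\notin O$. $\square$

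### 5.3 Proof of Theorem 4.1

With probability at least $1-\delta$, the following three statements hold.

- **(E1)** The conclusions of Theorem 3.2 hold for every relevant $\rho_m$.
- **(E2)** $|W_t(x)|\le C_2\sqrt\ell\,\sigma_{t-1}(x)$ for all $t\le T$ and $x\in\mathcal X$.
- **(E3)** For each epoch $m$ and up to each time, the number of safe low rounds is at most $C\ell$ plus $C$ times the number of high rounds with $x_i\in D_0^m$.

Here (E2) is a Gaussian union bound. Safety and the epoch index are determined before each round, so (E3) follows from Lemmas 5.2 and E.2. We work on this event.

Put $u_i=|e_{i-1}(x_i)|/b+C_2\sqrt\ell\,\bar\sigma_i$. By (E2), $\widetilde f_i(x_i)-f^*\le bu_i-\Delta(x_i)$. In a safe round of epoch $m$ we also have $\widetilde f_i(x_i)\ge\widetilde f_i(z_i)\ge f^*-Cb\sqrt\ell\,v_m$. Therefore
$$w_i\le u_i\ \text{ in a high round},\qquad w_i\le u_i+C\sqrt\ell\,v_m\ \text{ in a safe low round}. \tag{3}$$

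We prove by induction that every round is safe. Suppose that rounds $1,\dots,t$ are safe, where $0\le t\le T$. For each $m$ with $\tau_m\le t$, put $t_m=\min(t,\tau_{m+1})$. Define
$$A=\max\Big\{1,\ \sup_{m,j}2^{-dj}\sum_{\tau_m<i\le t_m:\ x_i\in D_j^m}w_i^2\Big\},\qquad Z=\ell A\varepsilon^{-2}.$$
Both are finite.

**Step 1: weights control local information.** Fix $m$ and write $\rho=\rho_m$. Earlier epochs have radii and sets $D_j$ that are at least as large, and there are $O(\ell)$ of them. Lemma 5.1(b) therefore gives
$$\sum_{i\le t_m:\ x_i\in D_j^m}\min(|x_i|,\rho)^{2\nu}\le CZ2^{dj}. \tag{4}$$
We bound $\Gamma_j(t_m)$ by applying Lemma B.2 to three groups of rounds.

- At most $CZ2^{dj}\rho^{-2\nu}$ of them have $|x_i|>\rho$. Their arms lie in a ball of radius $Cr_j$. This is also true when $D_j^m=M$, since then $r_j>R/8$. They contribute at most $C\ell(Z2^{2sj})^\alpha=C\ell Z^\alpha2^{dj}$.
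- A dyadic shell $r/2<|x|\le r$ with $r\le\rho$ receives at most $CZr^{-2\nu}$ plays, by (4) with $j=0$. It contributes at most $C\ell Z^\alpha$. Only $O(\ell)$ such shells meet $\mathcal D$ and have $r\ge T^{-1/(2\nu)}$.
- The ball of radius $T^{-1/(2\nu)}$ contributes at most $C\ell$.

Hence $1+\Gamma_j(t_m)\le G2^{dj}$ for all $j$, where $G=C\ell^2Z^\alpha$.

**Step 2: local information controls weights.** By (2) and $b\ge\ell S$,
$$\sum_{\tau_m<i\le t_m:\ x_i\in D_j^m}u_i^2\le C\ell G2^{dj}.$$
Every high round has $u_i\ge v_m$ by (3). Taking $j=0$ and using (E3), the number $n_m$ of low rounds in $(\tau_m,t_m]$ satisfies
$$n_mv_m^2\le C\ell G. \tag{5}$$
Substituting these two bounds in (3) gives $A\le C\ell^2G$.

**Step 3: closing the induction.** Steps 1 and 2 give $Z\le C\ell^{4s+5}Z^\alpha$. Since $1-\alpha=\nu/s$,
$$Z\le C\ell^{2q},\qquad \ell^3G\le C\ell^{2q}. \tag{6}$$
The constants in (6) do not depend on $b$. If $t<T$ and round $t+1$ belongs to epoch $m$, then $t_m=t$, and (1) yields
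$$|e_t(z_{t+1})|\le C(\ell^q+\ell S)\cdot2v_m\le bv_m$$
for large enough $C_0$. So round $t+1$ is safe.

**Step 4: the regret.** All rounds are safe, so (3), (5) and (6) hold with $t=T$. Thus
$$\sum_{i\le T}\Delta(x_i)^2\le b^2\sum_{i\le T}w_i^2\le2b^2\sum_{i\le T}u_i^2+Cb^2\ell^3G .$$
For $\rho=\rho_0\ge1$, every $D_j$ equals $M$. Apply (2) with this radius, with $\tau=0$, and with $1+2\widetilde d$ in the role of $G$. It gives $\sum_iu_i^2\le C\ell(1+\widetilde d)$. The first bound of the theorem follows, and Cauchy–Schwarz gives the second.

Lemma B.2 gives $\widetilde d\le C\ell T^\alpha$. In case (ii), take the last $m$ with $\tau_m\le T$ and the first $j$ with $D_j^m=M$. Then $2^j\le C(1+1/\rho_*)\le Cb^{1/(\nu-2)}$, and $\widetilde d\le\Gamma_j(T)\le G2^{dj}$. $\square$

## 6 Conclusion and Future Work

For ReLU tangent kernels on the sphere, and for Matérn kernels with $\nu\le2$ and an interior maximizer, Thompson sampling attains the minimax regret up to logarithms. The only change to the standard algorithm is a smaller inflation.

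The result has several limits. The exponent $q$ grows quadratically with $d$, so the theorem identifies a rate and does not give a practical tuning rule. We do not treat constant inflation, boundary maximizers, degenerate maximizers when $\nu>2$, or arbitrary context sequences. The neural results concern the infinite-width limit and the least-squares estimator. In particular, they do not settle the question of Bae and Lee on variance-adaptive TS with the logistic likelihood.

## A Related Work

**Thompson sampling.** When the reward function is drawn from the prior, TS has Bayesian regret $\widetilde O(\sqrt{T\gamma_T})$ (Russo and Van Roy, 2014). This does not bound the regret at a fixed function. The frequentist analyses in Table 1 inflate the posterior, and Roy et al. (2026) interpret such inflation as tempering. Hamidi and Bayati (2020) show that linear TS can fail without inflation, while Abeille et al. (2025) remove it for smooth, strongly convex action sets in finite dimension. Lemma 5.2 adapts the probability comparison that Agrawal and Goyal (2013) use for independent arms.

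**Kernel bandits.** Lattimore (2023) and Hu and Simchi-Levi (2026) study how wide confidence intervals must be under general adaptive designs. Whitehouse et al. (2023) obtain regret $\widetilde O(T^{(\nu+2d)/(2\nu+2d)})$ for GP-UCB by increasing the ridge parameter. Wang and Zhang (2026) show, under a confidence assumption, that polynomially large optimism prevents GP-UCB from being minimax optimal. Janz et al. (2020) exploit local information gain by fitting a separate model on each cell of a partition. The last two papers contain bounds similar to Lemma B.2. The exponent in Corollary 4.3 is the zooming exponent of Kleinberg et al. (2008).

**Localization.** That nearby observations suppress the influence of distant ones is known as screening in spatial statistics (M. L. Stein, 2002). In approximation theory it appears as decay of Lagrange functions (Hangelbroek et al., 2010). Lemma 3.3 is a Caccioppoli-type estimate with a nonlocal tail, in the spirit of Di Castro et al. (2016). Lemma C.1 uses the dyadic decomposition of Rademacher and Menshov. Lemma C.2 starts from the one-step recursion used by Dani et al. (2008) and by Bae and Lee (2026), and keeps its negative term. The link between the NTK's diagonal singularity and Sobolev smoothness appears in Bietti and Bach (2021).

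## B Useful Lemmas for Sobolev Kernels

On the sphere we identify $B_1$ with the Euclidean unit ball through normal coordinates. After multiplication by a fixed cutoff, any $u\in\mathcal H$ agrees on $B_1$ with a function whose $H^s(\mathbb R^d)$ norm is at most $C\|u\|$.

**Lemma B.1.** We have $\|\phi_x-\phi_{x'}\|\le C\,\mathrm{dist}(x,x')^{\min(\nu,1/2)}$. For $x\in B_R$,
$$\Delta(x)\le\begin{cases}C_1S|x|^\nu\sqrt{\log(e/|x|)},&\nu\le2,\\ C_1S|x|^2,&\nu>2.\end{cases}$$

*Proof.* The first claim is the Sobolev embedding. For the second, $\Delta(x)\le\Delta(x)+\Delta(-x)=2f(0)-f(x)-f(-x)$. By Fourier inversion and Cauchy–Schwarz, this is at most
$$CS\Big(\int\min(1,|\xi||x|)^4(1+|\xi|)^{-2s}\,d\xi\Big)^{1/2}.$$
Splitting the integral at $|\xi|=1/|x|$ gives the stated bounds. $\square$

**Lemma B.2.** Let $I$ be a set of $n\le T$ rounds whose arms lie in some ball of radius $r$. Then
$$\sum_{i\in I}\bar\sigma_i^2\le C\ell\,(1+nr^{2\nu})^\alpha .$$

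*Proof.* Since $\mathcal D$ is covered by $C$ unit balls, we may assume $r\le1$. Put $h=r(1+nr^{2\nu})^{-1/(2s)}$, and cover the ball by $N\le C(r/h)^d$ balls of radius $h$.

On each small ball, $u\in\mathcal H$ differs from its averaged Taylor polynomial by at most $Ch^\nu\|u\|$ (Dupont and Scott, 1980). This polynomial has bounded degree and depends linearly on $u$. So all the vectors $\phi_{x_i}$, $i\in I$, lie within $Ch^\nu$ of one subspace of dimension at most $CN$.

Their Gram matrix $K_I$ is thus a sum of two positive semidefinite matrices, one of rank at most $CN$ and one of trace at most $Cnh^{2\nu}$. Discarding the rounds outside $I$ only increases variances, so
$$\sum_{i\in I}\bar\sigma_i^2\le2\log\det(\mathrm{Id}+K_I)\le CN\log(1+n)+Cnh^{2\nu}.$$
Both $N$ and $nh^{2\nu}$ are at most $C(1+nr^{2\nu})^\alpha$. $\square$

### B.1 Proof of Lemma 3.3

Both claims are trivial when $\chi_j\equiv1$. So let $r=r_j$ satisfy $8r\le R$. Screening and $\sigma_t\le1$ imply that every $u\in\mathcal H$ satisfies
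$$|u(x)|\le\varepsilon\max(|x|,\rho)^\nu\|u\|_t\ \text{ on }B_R,\qquad |u(x)|\le C\max(|x|,\rho)^\nu\|u\|_t\ \text{ on }M. \tag{7}$$

**Cutoffs are bounded.** For $U\in H^s(\mathbb R^d)$,
$$\|\chi U\|_{H^s}\le C\Big(|U|_{\dot H^s}+\sup_{|x|\le2}|U(x)|\Big).$$
To see this, split $U$ at frequency $1$. The high-frequency part has $H^s$ norm, and hence supremum, at most $C|U|_{\dot H^s}$. The derivatives of order $\lceil s\rceil$ of the low-frequency part have $L^2$ norm at most $C|U|_{\dot H^s}$. Together with its supremum on the ball of radius $2$, they control its $H^{\lceil s\rceil}$ norm on that ball.

Rescaling gives
$$\|\chi(\cdot/r')u\|\le C\Big(\|u\|+r'^{-\nu}\sup_{B_{2r'}}|u|\Big)\qquad\text{for }r'\in\{r,4r\}.$$
By (7) and $0\le\chi\le1$, we get $\|\chi(\cdot/r')u\|_t\le C\|u\|_t$. This proves the first claim.

**Splitting the commutator.** Put $u'=\chi(\cdot/4r)u$ and $u''=u-u'$, and define $\psi',\psi''$ in the same way. By the previous step, $\|\psi'\|_t\le C\|\psi\|_t$. Also $\|u'\|_t\le C\|\chi_{j+2}u\|_t$, because $\chi_{j+2}u$ is either $u'$ or $u$. Since $\chi_ju''=\chi_j\psi''=0$,
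$$\mathcal C_j(u,\psi)=\mathcal C_j(u',\psi')+\langle\chi_ju,\psi''\rangle-\langle u'',\chi_j\psi\rangle. \tag{8}$$

**The local term.** For functions supported in $B_R$, we can write $\langle u,w\rangle=\int(a(x,D)u)\,w\,dx$ with a symbol $a\in S^{2s}_{1,0}$. Set
$$U=r^{-\nu}u'(r\,\cdot),\qquad \Psi=r^{-\nu}\psi'(r\,\cdot),\qquad a_r(x,\xi)=r^{2s}a(rx,\xi/r).$$
The functions $U$ and $\Psi$ are supported in the ball of radius $8$, and
$$\mathcal C_j(u',\psi')=\int\big([a_r(x,D),\chi]U\big)\Psi .$$
By scaling and (7),
$$\|U\|_{L^2}\le C\varepsilon\|u'\|_t,\qquad \|U\|_{H^s}\le C\|u'\|_t,\qquad \|\Psi\|_{H^s}\le C\|\psi\|_t .$$

The rescaled symbols satisfy $|\partial_x^\beta\partial_\xi^\gamma a_r|\le C_{\beta\gamma}(r+|\xi|)^{2s-|\gamma|}$. Hence $(1-\chi(\xi))a_r$ is bounded in $S^{2s}_{1,0}$ uniformly in $r$. By Lemma E.3, its commutator with $\chi$ maps $H^{s-1}$ to $H^{-s}$ with norm at most $C$. The operator with symbol $\chi(\xi)a_r$ has a uniformly bounded integral kernel, so it contributes at most $C\|U\|_{L^2}\|\Psi\|_{L^2}$.

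Since $s>1/2$, interpolation between $L^2$ and $H^s$ gives
$$|\mathcal C_j(u',\psi')|\le C\|U\|_{H^{s-1/2}}\|\Psi\|_{H^s}\le C\varepsilon^{1/(2s)}\|\chi_{j+2}u\|_t\|\psi\|_t .$$

**The distant terms.** If $g$ is supported in $B_{2r}$ and $w$ vanishes on $B_{4r}$, Lemma E.3 gives
$$|\langle g,w\rangle|\le Cr^d\sup|g|\int_{|y|>4r}|w(y)|\,|y|^{-d-2s}\,dy .$$
Note that $2s-\nu=\nu+d$. Taking $(g,w)=(\chi_ju,\psi'')$ and using (7),
$$|\langle\chi_ju,\psi''\rangle|\le C\varepsilon\|\chi_ju\|_t\|\psi\|_t .$$
On the shell $r_{l-1}<|y|\le r_l$ we have $u=\chi_lu$, so $|u(y)|\le Cr_l^\nu\|\chi_lu\|_t$. Taking $(g,w)=(\chi_j\psi,u'')$,
$$|\langle u'',\chi_j\psi\rangle|\le C\varepsilon\|\psi\|_t\sum_{l>j}(r/r_l)^{\nu+d}\|\chi_lu\|_t .$$
Substitute the three bounds in (8) and use $\varepsilon\le\varepsilon^{1/(2s)}=c_0/\ell$. $\square$

## C Proof of Theorem 3.2

Fix $\tau\le t\le T$. For a sequence $u=(u_i)_{\tau\le i\le t}$ in $\mathcal H$, define
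$$[u]^2=\max_{\tau\le t_0<\dots<t_n\le t}\Big\{\|u_{t_0}\|_\tau^2+\sum_{a=1}^n\|u_{t_a}-u_{t_{a-1}}\|_\tau^2\Big\},\qquad Q(u)^2=\sum_{\tau<i\le t}u_{i-1}(x_i)^2 .$$
Both $[\cdot]$ and $Q$ satisfy the triangle inequality. For a sequence $F$ of bounded linear functionals, define $[F]_*$ in the same way as $[u]$, using the norm $\|\cdot\|_*$ dual to $\|\cdot\|_\tau$.

The first lemma is deterministic. It controls ridge regression driven by a source that changes over time.

**Lemma C.1.** If $\langle u_i,\psi\rangle_i=F_i(\psi)$ for all $\psi\in\mathcal H$ and $\tau\le i\le t$, then $[u]+Q(u)\le C\ell\,[F]_*$.

*Proof.* First let $F_i=F$ be constant. Put $E_i=\|u_i\|_i^2=F(u_i)$, which is at most $\|F\|_*^2$. For $i<i'$ we have $\langle u_i,u_{i'}\rangle_i=E_{i'}$ and $\|u_{i'}\|_i^2\le E_{i'}$. Hence
$$\|u_i-u_{i'}\|_\tau^2\le\|u_i-u_{i'}\|_i^2\le E_i-E_{i'}.$$
The Sherman–Morrison formula gives
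$$u_{i-1}(x_i)^2=(1+\bar\sigma_i^2)(E_{i-1}-E_i)\le2(E_{i-1}-E_i).$$
Both bounds telescope, so $[u]+Q(u)\le C\|F\|_*$.

Next let $F$ take a constant value $F_I$ on each interval $I$ of a partition. The terms of $Q(u)^2$, and the increments inside one interval, are bounded as above. An increment from $I$ to a later interval $I'$ has squared norm at most $2\|F_I\|_*^2+2\|F_{I'}\|_*^2$. Each interval takes part in at most two such increments. Hence
$$[u]+Q(u)\le C\Big(\sum_I\|F_I\|_*^2\Big)^{1/2}.$$

For general $F$, put $i_a=2^a\lfloor i/2^a\rfloor$ and write
$$F_{\tau+i}=F_\tau+\sum_{0\le a\le\log_2T}\big(F_{\tau+i_a}-F_{\tau+i_{a+1}}\big).$$
As a function of $i$, the $a$-th summand is constant on dyadic intervals of length $2^a$. Its nonzero values are increments of $F$ over nonoverlapping intervals, so their squared norms sum to at most $[F]_*^2$. Apply the previous case to each of the $O(\ell)$ terms and add the results. $\square$

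The second lemma handles the noise observed in a fixed region.

**Lemma C.2.** Fix $\omega:M\to[0,1]$ and a constant $C'\ge1$. Put
$$g_i=V_i^{-1}\sum_{a\le i}\eta_a\omega(x_a)\phi_{x_a},\qquad \Gamma(t)=\sum_{i\le t}\omega(x_i)^2\bar\sigma_i^2 .$$
With probability at least $1-e^{-C'\ell}$, simultaneously for all $\tau\le t\le T$,
$$[g]+Q(g)\le C\sqrt{\ell(1+\Gamma(t))},$$
where $C$ depends only on $C'$.

*Proof.* We use $O(T^3)$ events. Enlarging $C$ makes the failure probability of each an arbitrarily high power of $e^{-\ell}$, so a union bound covers them all.

Write $\xi_i=\eta_i\omega(x_i)$, $\ p_i=g_{i-1}(x_i)$ and $E_i=\|g_i\|_i^2$. The Sherman–Morrison formula gives
$$E_i-E_{i-1}=\frac{-p_i^2+2\xi_ip_i+\xi_i^2\bar\sigma_i^2}{1+\bar\sigma_i^2}.$$
We have $\eta_i^2\le C\ell$ for all $i$. By Lemma E.1(a),
$$\sum_{i\le t}\frac{2\xi_ip_i}{1+\bar\sigma_i^2}\le\frac12\sum_{i\le t}\frac{p_i^2}{1+\bar\sigma_i^2}+C\ell .$$
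Summing the recursion therefore yields, for every $t$,
$$E_t+\frac14\sum_{i\le t}p_i^2\le C\ell(1+\Gamma(t)). \tag{9}$$
This bounds $Q(g)$ and the initial term in $[g]$.

For the increments, write $g_i-g_{i-1}=(\xi_i-p_i)h_i$ with $h_i=V_i^{-1}\phi_{x_i}$. Since $h_i\otimes h_i\preceq V_{i-1}^{-1}-V_i^{-1}$, we have $\sum_{i>\tau}h_i\otimes h_i\preceq V_\tau^{-1}$. So for every interval $I\subseteq(\tau,t]$,
$$\Big\|\sum_{i\in I}p_ih_i\Big\|_\tau^2\le\sum_{i\in I}p_i^2 .$$

For $i>\tau$, the vector $\omega(x_i)V_\tau^{1/2}h_i$ is known before $\eta_i$ and has norm at most $\omega(x_i)\bar\sigma_i$. It lies in the finite-dimensional span of the arms' features. Apply Lemma E.1(b) for every $\tau$, every left endpoint of $I$, and every dyadic $\lambda\in[1/T,4T]$. Choosing $\lambda$ within a factor $2$ of the expression in parentheses below gives
$$\Big\|\sum_{i\in I}\xi_ih_i\Big\|_\tau^2\le C\ell\Big(\frac1T+\sum_{i\in I}\omega(x_i)^2\bar\sigma_i^2\Big).$$
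Sum the last two displays over at most $T$ disjoint intervals and use (9). $\square$

*Proof of Theorem 3.2.* There are $O(1+\log T)$ distinct cutoffs $\chi_j$, and they are deterministic. We work on the event that Lemma C.2 holds for all of them. Let $g^j$ be the sequence corresponding to $\omega=\chi_j$.

The normal equations for ridge regression read
$$\langle e_i,\psi\rangle_i=\sum_{a\le i}\eta_a\psi(x_a)-\langle f,\psi\rangle .$$
Replace $\psi$ by $\chi_j\psi$ and use the definition of $\mathcal C_j$. This gives
$$\langle\chi_je_i-g_i^j,\psi\rangle_i=\mathcal C_j(e_i,\psi)-\langle f,\chi_j\psi\rangle=:F_i^j(\psi).$$

Put $N_j=[\chi_je]+Q(\chi_je)$. The form $\mathcal C_j$ is bilinear and does not depend on time. We may therefore apply Lemma 3.3 at time $\tau$ to the values and the increments of $e$. Minkowski's inequality then gives
$$[F^j]_*\le CS+\frac{Cc_0}\ell\sum_{l\ge j}2^{-(\nu+d)(l-j)}N_l .$$
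By Lemmas C.1 and C.2,
$$N_j\le C\sqrt{\ell G}\,2^{dj/2}+C\ell S+Cc_0\sum_{l\ge j}2^{-(\nu+d)(l-j)}N_l .$$

Let $N=\sup_j2^{-dj/2}N_j$. It is finite because $N_j$ is eventually constant. Since $\nu+d>d/2$, the last display implies
$$N\le C\big(\sqrt{\ell G}+\ell S\big)+Cc_0N,$$
with $C$ independent of $c_0$. For small $c_0$ we conclude that $N\le C(\sqrt{\ell G}+\ell S)$.

Because $\chi_{j+1}=1$ on $D_j$, the left side of (2) is at most $N_{j+1}^2$. This proves (2). For (1), take $\tau=t$, which is also screened. Then $|e_t(x)|\le\sigma_t(x)\|\chi_0e_t\|_t\le\sigma_t(x)N$ for $|x|\le2\rho$. $\square$

## D Proofs of Lemma 2.3 and the Corollaries

*Proof of Lemma 2.3.* Let $\vartheta=\mathrm{dist}(x,x')$, so that $\sin(\theta_1/2)=\sin(\vartheta/2)/\sqrt2$. Off the diagonal every $\theta_l$ lies in $(0,\pi/2]$, and so $k$ is smooth there.

Near $0$, the quantity $1-\cos\theta_{l+1}=\frac12\theta_l^2(1+O(\theta_l))$ is analytic in $\theta_l$. By induction, each $\theta_l$ is an analytic function of $\vartheta$ near $0$, with slope $1/\sqrt2$. The recursion for $H_l$ then shows that $k$ is analytic in $\vartheta$ near $0$, with negative slope. Thus
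$$k=F_0(\vartheta^2)-\vartheta F_1(\vartheta^2),\qquad F_1(0)>0,$$
with $F_0$ and $F_1$ smooth.

The function $\vartheta^2$ is smooth near the diagonal. In coordinates, $k$ therefore expands, modulo a smooth function, into terms homogeneous in $x-x'$ of degrees $1,2,\dots$. In normal coordinates the leading term is $-F_1(0)\|x-x'\|_2$. Away from the origin, its Fourier transform is a positive multiple of $|\xi|^{-d-1}$. So the integral operator is classical and elliptic of order $-(d+1)$, which means $\nu=1/2$.

It remains to prove injectivity. As functions of $\cos\theta_l$, both $1-\theta_l/\pi$ and $\cos\theta_{l+1}$ have nonnegative Taylor coefficients. Hence $k$ is a power series in $\cos\theta_1$ with nonnegative coefficients. It is not a polynomial, since it is not smooth on the diagonal. Substituting $\cos\theta_1=(1+x^\top x')/2$ gives a series in $x^\top x'$ whose coefficients are all positive. A function annihilated by the operator is therefore orthogonal to every polynomial, and so it is zero. $\square$

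*Proof of Corollary 4.2.* The first claim is Theorem 4.1(i) with $R=1$ and $\nu=1/2$. For logistic rewards, put $f=\mu(h)-1/2$. The noise lies in an interval of length $1$, so it is $1$-sub-Gaussian. Lemma E.4 and $\|h\|_\infty\le S_0$ give $\|f\|\le C(1+S_0)^{s+2}$. The regret for $f$ equals the logistic regret. $\square$

*Proof of Corollary 4.3.* By compactness, the covering hypothesis extends to $u\le4S$. Put $u_0=T^{-1/(\zeta+2)}$ and $N=u_0^{-\zeta}=Tu_0^2$. Divide the rounds into the class $\Delta(x_t)\le u_0$ and the classes $u/2<\Delta(x_t)\le u$ for $u=2u_0,4u_0,\dots$.

Consider a class with upper endpoint $u$ that contains $n$ rounds. By Theorem 4.1, $nu^2\le N+\widetilde O(1+\widetilde d)$. Its arms are covered by $O(N)$ balls of radius $u^{1/\nu}$. By Lemma B.2 and concavity, the class contributes $\widetilde O\big(N(1+nu^2/N)^\alpha\big)$ to $\sum_t\bar\sigma_t^2$.

Summing over the classes gives $\widetilde d/N\le\widetilde O(1)\,(1+\widetilde d/N)^\alpha$. Since $\alpha<1$, we get $\widetilde d=\widetilde O(N)$. The regret is then $\widetilde O(\sqrt{TN})$, as claimed. $\square$

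## E Auxiliary Lemmas

**Lemma E.1.** Let the scalars $a_i$ and the finite-dimensional vectors $h_i$ be known before $\eta_i$. Fix $u,\lambda>0$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-u}$.

- (a) $\sum_{i\le t}\eta_ia_i\le\frac14\sum_{i\le t}a_i^2+2u$.
- (b) $\big\|\sum_{i\le t}\eta_ih_i\big\|^2\le(\lambda+\Sigma_t)(\Sigma_t/\lambda+2u)$, where $\Sigma_t=\sum_{i\le t}\|h_i\|^2$.

Part (a) is Ville's inequality for the exponential supermartingale. Part (b) follows from Theorem 1 of Abbasi-Yadkori et al. (2011). The regularized design matrix there has norm at most $\lambda+\Sigma_t$, and its normalized log-determinant is at most $\Sigma_t/\lambda$.

**Lemma E.2.** Let $X_i\in\{0,1\}$ be adapted, with conditional means $p_i$. With probability at least $1-2e^{-u}$, for all $t$,
$$\sum_{i\le t}X_i\le2\sum_{i\le t}p_i+u,\qquad \sum_{i\le t}p_i\le2\sum_{i\le t}X_i+2u .$$

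This is Ville's inequality for the supermartingales $\exp\sum(X_i-2p_i)$ and $\exp\sum(p_i/2-X_i)$.

**Lemma E.3** (E. M. Stein, 1993, Chapter VI; Shubin, 2001, Chapter I). Let $a\in S^{2s}_{1,0}$, which means $|\partial_x^\beta\partial_\xi^\gamma a|\le C_{\beta\gamma}(1+|\xi|)^{2s-|\gamma|}$, and let $\chi\in C_c^\infty$.

- The commutator $[a(x,D),\chi]$ maps $H^{s-1}$ to $H^{-s}$. Its norm is controlled by $\chi$ and finitely many of the $C_{\beta\gamma}$.
- Off the diagonal, the kernel of $a(x,D)$ is bounded by $C\,\mathrm{dist}(x,y)^{-d-2s}$. The same holds for operators of order $2s$ on a closed manifold.
- On a closed manifold, an injective self-adjoint elliptic operator of order $-2s$ is an isomorphism from $H^{-s}$ to $H^s$. Its inverse is pseudodifferential of order $2s$.

**Lemma E.4** (Moser's composition estimate; see Runst and Sickel, 1996, Chapter 5). Let $s>d/2$, and let $\Phi$ be smooth with bounded derivatives and $\Phi(0)=0$. Then
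$$\|\Phi(u)\|_{H^s}\le C_\Phi(1+\|u\|_\infty)^{\lfloor s\rfloor+1}\|u\|_{H^s}.$$
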